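# A Short Primal Analysis of Multiple Granularity Online Control of Cloudlet Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiao, Pu, Wang, Lin, and Li switch cloudlets and their servers online by regularization followed by randomized rounding. They bound the expected cost by $r_1r_2$ times the offline optimum, where $r_1$ is a fractional competitive ratio and $r_2$ is a rounding loss. We give a shorter proof with the same two constants, under their assumptions of integral workloads, capacities, and processing rates, and of positive cloudlet prices and total workloads. It uses no dual program and no multipliers: the switching cost is bounded by one feasible perturbation and the integrality of a flow polytope. The proof also shows that $r_1$ can be dropped from the overall bound. If all servers have the same processing rate, the algorithm is the published one. Otherwise, the published rounding can be infeasible. We prove the rounding bound for each of its runs that completes, and in expectation for a corrected choice of weights that is always feasible.**

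## I. Introduction

Cloudlets are small data centers placed near their users. An active cloudlet pays for cooling and power distribution however few of its servers are busy, so an operator benefits from switching off whole cloudlets as well as single servers. Switching either back on has a cost, and the decisions must be made before future workloads and prices are known.

Jiao et al. [1] solve a regularized fractional problem in each time slot and then round its solution. Their main result is an $r_1r_2$ guarantee, composed of a competitive ratio $r_1$ (their Theorem 1) and an integrality gap $r_2$ (their Theorem 2). The proof of the first theorem requires a dual program with seven families of variables, a reformulation of the capacity constraints, nine groups of Karush-Kuhn-Tucker (KKT) conditions, and a case analysis on the multipliers. The proof of the second estimates five costs in turn. We know of no other proof of this result.

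We prove both theorems with the same constants. For the first, we study a single linear function, the gradient of the regularized objective at its minimizer. Three short lemmas about this function and the feasible polytope replace all of the dual machinery. For the second, one estimate covers the five costs together. The same lemmas give an overall ratio of $r_2$ alone and, for integral workloads and a suitable regularization parameter, a fractional ratio logarithmic in the total capacity.

Our proof also settles two problems in [1]. The reformulation of the capacity constraints there is not equivalent to the original program, and we do not use it. Moreover, when processing rates differ, the published weights for rounding cloudlets can leave too little capacity, so we analyze both those weights and corrected ones. Section V gives a small example for each point and shows that the assumption of integral workloads, made in [1], cannot be dropped from Theorem 1.

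## II. Models and Problem Formulation

### A. System Models

**Cloudlets and Workload.** Cloudlet $i$ has $C_i$ servers, each able to process $1/R_i$ requests per slot. Both $C_i$ and $1/R_i$ are positive integers. In slot $t=1,\dots,T$, access point $j$ has workload $\lambda_{jt}\ge0$, and the total $\Lambda_t=\sum_j\lambda_{jt}$ is at most $\sum_iC_i/R_i$. We write $C_{\max}=\max_iC_i$ and $R_{\min}=\min_iR_i$.

**Costs.** The delay between $i$ and $j$ is $d_{ij}$. Running a server and a cloudlet costs $p^s_{it}$ and $p^b_{it}$, respectively, and switching them on costs $c^s_i$ and $c^b_i$. All these numbers are nonnegative. The inputs do not depend on the algorithm's random choices.

**Assumptions.** We name two further assumptions of [1], since each is needed for only one theorem.

- **(A1)** Every $\lambda_{jt}$ is an integer. This is stated in the proof of Theorem 1 of [1], at its step (12i).
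- **(A2)** Every $p^b_{it}$ and every $\Lambda_t$ is positive. The definition of $r_2$ divides by these numbers.

### B. Problem Formulation

A decision $u=(x,y,z)$ consists of the workload $x_{ij}$ sent from $j$ to $i$, the number $y_i$ of active servers, and the status $z_i$ of each cloudlet. The fractional decisions feasible in slot $t$ form the nonempty bounded polytope $F_t$ given by the following constraints, for all $i$ and $j$:

$$
\begin{aligned}
&\textstyle\sum_i x_{ij}\ge\lambda_{jt}, &&\text{(1a)}\\
&\textstyle y_i\ge R_i\sum_jx_{ij}, &&\text{(1b)}\\
&C_iz_i\ge y_i, &&\text{(1c)}\\
&x_{ij}\ge0, &&\text{(1d)}\\
&z_i\le1. &&\text{(1e)}
\end{aligned}
$$

A decision is *integral* if $y$ and $z$ are. Its operational cost, including delay, is

$$f_t(u)=\sum_{i,j}d_{ij}x_{ij}+\sum_ip^s_{it}y_i+\sum_ip^b_{it}z_i .$$

To treat both granularities at once, we let the index $k$ range over the $y$- and $z$-coordinates of $u$, with these parameters:

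| Coordinate $u_k$ | Switching cost $c_k$ | Upper bound $M_k$ | Requests per unit $N_k$ |
|---|---|---|---|
| $y_i$ | $c^s_i$ | $C_i$ | $1/R_i$ |
| $z_i$ | $c^b_i$ | $1$ | $C_i/R_i$ |

A *schedule* is a sequence $\mathbf u=(u_t)$ with $u_0=0$ and $u_t\in F_t$ for $t\ge1$. Its total cost is

$$\mathsf P(\mathbf u)=\sum_tf_t(u_t)+\sum_{t,k}c_k(u_{kt}-u_{k,t-1})^+,$$

where $a^+=\max\{a,0\}$. Let $\mathsf P^{opt}$ be the minimum over all schedules. It is at most the offline integral optimum.

## III. Algorithm Design

### A. Challenges and Idea

**Analytical Challenges.** The rise of a coordinate is controlled by the derivative of the regularizer in that coordinate, so we need to bound the positive derivatives. Comparison with the offline optimum bounds only a weighted sum of all the derivatives. In this sum, negative terms might cancel positive ones, and a large derivative might carry a tiny weight.

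**Analytical Idea.** Cancellation is ruled out because the coordinates that have just fallen can be raised together without losing feasibility. Tiny weights are avoided by evaluating the sum at a vertex of $F_t$, where every nonzero coordinate $u_k$ is at least $1/N_k$.

### B. Algorithms

Fix $\varepsilon>0$, and set $\sigma_k=\ln(1+M_k/\varepsilon)$ and $\tilde u_0=0$. The regularized objective of [1] is

$$\widetilde{\mathsf P}_t(u)=f_t(u)+\sum_k\frac{c_k}{\sigma_k}\Big((u_k+\varepsilon)\ln\frac{u_k+\varepsilon}{\tilde u_{k,t-1}+\varepsilon}-u_k\Big).$$

**Algorithm 1: Online control in slot $t$**

1. Let $\tilde u_t=(\tilde x_t,\tilde y_t,\tilde z_t)$ minimize $\widetilde{\mathsf P}_t$ over $F_t$, with ties broken by a fixed rule.
2. Round $\tilde z_t$ to $\bar z_t$ by Algorithm 2 with weights $U_i=C_i/R_i$.
3. Minimize the cost of slot $t$ over $F_t$ subject to $z=\bar z_t$, and let $y^*_t$ be the resulting server vector.
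4. Round $y^*_t$ to $\bar y_t$ by Algorithm 2 with weights $U_i=1/R_i$.
5. Minimize the cost of slot $t$ over $F_t$ subject to $(y,z)=(\bar y_t,\bar z_t)$, and output the solution $\bar u_t$.

**Algorithm 2: Pairwise rounding of a vector $a$ with weights $U_i>0$**

1. While $a$ has at least two nonintegral entries, choose two. Move them along the line that keeps $\sum_iU_ia_i$ fixed until one of them first reaches an integer. Choose between the two directions at random so that the mean displacement is zero.
2. If a nonintegral entry remains, round it up.

These are the algorithms of [1], except that the *published weights* in Line 2 of Algorithm 1 are $U_i=C_i$. Only ratios of weights matter, so the two versions coincide when all $R_i$ are equal. The fractional schedule $\tilde{\mathbf u}$ is deterministic and is the same in both.

## IV. Performance Analysis

The constants of [1] are

$$r_1=1+(1+\varepsilon)\ln\Big(1+\frac1\varepsilon\Big)\sum_i\frac{C_i}{R_i}+\max_i\Big\{(C_i+\varepsilon)\ln\Big(1+\frac{C_i}\varepsilon\Big)\Big\}\sum_i\frac1{R_i}$$

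and $r_2=(1+\kappa)AB$, where

$$\kappa=\max_t\frac{C_{\max}}{R_{\min}\Lambda_t},\qquad B=\max_{i,t}\frac{C_i}{p^b_{it}},$$

$$A=\frac{\max_{i,j}d_{ij}}{R_{\min}}+\max_{i,t}p^s_{it}+\max_{i,t}\frac{p^b_{it}}{C_i}+\max_ic^s_i+\max_i\frac{c^b_i}{C_i}.$$

The five terms of $A$ give the five summands $\delta_x,\delta_y,\delta_z,\delta_w,\delta_v$ of $r_2$ in [1].

Define

$$g_{kt}=\frac{c_k}{\sigma_k}\ln\frac{\tilde u_{kt}+\varepsilon}{\tilde u_{k,t-1}+\varepsilon},\qquad L_t(v)=f_t(v)+\sum_kg_{kt}v_k,$$

and let $D_t=L_t(\tilde u_t)$ and $\mathsf D=\sum_tD_t$. The linear function $L_t$ is the derivative of $\widetilde{\mathsf P}_t$ at $\tilde u_t$. Since $\tilde u_t$ minimizes $\widetilde{\mathsf P}_t$ over the convex set $F_t$, we have

$$L_t(v)\ge D_t\qquad\text{for all }v\in F_t.\tag{2}$$

**Main Theorem.** *Under (A1) and (A2), for every $\varepsilon>0$, Algorithm 1 outputs an integral schedule $\bar{\mathbf u}$ with*

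$$\mathsf E\,\mathsf P(\bar{\mathbf u})\;\le\;r_2\,\mathsf P(\tilde{\mathbf u})\;\le\;r_1r_2\,\mathsf D\;\le\;r_1r_2\,\mathsf P^{opt}.\tag{3}$$

From right to left, the three inequalities follow from Lemma 1, Theorem 1, and Theorem 2. This is the chain (4a)–(4d) of [1]: our $\mathsf D$ equals the dual value used there whenever the latter is defined (Section V).

### A. Competitive Ratio

**Lemma 1.** $\sum_tf_t(\tilde u_t)\le\mathsf D\le\mathsf P^{opt}$.

*Proof.* For $a,b\ge0$, in either order, $\int_a^b\frac{b-s}{s+\varepsilon}\,ds\ge0$. That is, $b\ln\frac{b+\varepsilon}{a+\varepsilon}\ge\int_a^b\frac{s}{s+\varepsilon}\,ds$. Summing over consecutive slots gives

$$\sum_tg_{kt}\tilde u_{kt}\ge\frac{c_k}{\sigma_k}\int_0^{\tilde u_{kT}}\frac{s}{s+\varepsilon}\,ds\ge0$$

for every $k$, which proves the first inequality.

For the second, let $\phi_{kt}=\frac{c_k}{\sigma_k}\ln\frac{M_k+\varepsilon}{\tilde u_{kt}+\varepsilon}\in[0,c_k]$, so that $g_{kt}=\phi_{k,t-1}-\phi_{kt}$. For any schedule $\mathbf v$, summation by parts gives

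$$\sum_tg_{kt}v_{kt}=\sum_t\phi_{k,t-1}(v_{kt}-v_{k,t-1})-\phi_{kT}v_{kT}\le\sum_tc_k(v_{kt}-v_{k,t-1})^+ .$$

Hence $\mathsf D\le\sum_tL_t(v_t)\le\mathsf P(\mathbf v)$ by (2). □

**Lemma 2.** *Every $v\in F_t$ satisfies $L_t(v)\ge\sum_kg_{kt}^+v_k$. In particular, $D_t\ge0$.*

*Proof.* Say that $k$ *fell* if $\tilde u_{kt}<\tilde u_{k,t-1}$. Let $w$ agree with $v$ on the coordinates that fell and be zero elsewhere, including on $x$. We claim that $\tilde u_t+\delta w\in F_t$ for small $\delta>0$.

Only $y$ and $z$ change, and they do not decrease, so it suffices to check (1e) and (1c). Constraint (1e) holds because a coordinate $z_i$ that fell is below 1. Constraint (1c) is at risk only if $y_i$ fell. If $z_i$ fell too, then $w$ inherits (1c) at $i$ from $v$. If $z_i$ did not fall, the constraint has slack:

$$\tilde y_{it}<\tilde y_{i,t-1}\le C_i\tilde z_{i,t-1}\le C_i\tilde z_{it}.$$

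This proves the claim, and so $L_t(w)\ge0$ by (2). As $v-w\ge0$ and $f_t$ has nonnegative coefficients,

$$L_t(v)\ge L_t(v-w)\ge\sum_{k\text{ did not fall}}g_{kt}v_k=\sum_kg^+_{kt}v_k.\qquad\square$$

The next lemma is the classical integrality of flow polytopes [9]. We include its proof for completeness.

**Lemma 3.** *Under (A1), $N_kv_k$ is an integer for every vertex $v$ of $F_t$ and every $k$.*

*Proof.* In the variables $x_{ij}$, $Y_i=y_i/R_i$, and $Z_i=C_iz_i/R_i$, the polytope is given by the integer bounds $x_{ij}\ge0$ and $Z_i\le C_i/R_i$ together with the system

$$\textstyle\sum_ix_{ij}\ge\lambda_{jt},\qquad Y_i-\sum_jx_{ij}\ge0,\qquad Z_i-Y_i\ge0.$$

Each column of this system has at most one $+1$, at most one $-1$, and zeros elsewhere. Every square submatrix therefore has determinant $0$ or $\pm1$: either its rows sum to zero, or we can expand along a column with at most one nonzero entry and use induction. At a vertex, the variables that are not at their bounds solve a nonsingular square subsystem with an integral right-hand side. By Cramer's rule, they are integers. □

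**Theorem 1.** *Under (A1), $\mathsf P(\tilde{\mathbf u})\le r_1\mathsf D$.*

*Proof.* **Step 1:** Bounding the derivatives

Write $\tilde u_t$ as a convex combination of vertices of $F_t$ with positive coefficients. By (2), each of these vertices $v$ has $L_t(v)=D_t$. If $g_{kt}>0$, then $\tilde u_{kt}>0$, so one of them has $v_k>0$. For this vertex, Lemma 3 gives $v_k\ge1/N_k$, and Lemma 2 gives $D_t\ge g_{kt}/N_k$. Since $D_t\ge0$, in all cases

$$g^+_{kt}\le N_kD_t.\tag{4}$$

**Step 2:** Bounding the switching cost

The inequality $b-a\le b\ln(b/a)$ for $a,b>0$, followed by (4), yields

$$c_k(\tilde u_{kt}-\tilde u_{k,t-1})^+\le\sigma_k(\tilde u_{kt}+\varepsilon)\,g^+_{kt}\le\sigma_k(M_k+\varepsilon)N_kD_t.\tag{5}$$

By the definition of $r_1$, we have $\sum_k\sigma_k(M_k+\varepsilon)N_k\le r_1-1$. The total switching cost is thus at most $(r_1-1)\mathsf D$. The operational cost is at most $\mathsf D$ by Lemma 1. □

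### B. Integrality Gap

**Lemma 4.** *Algorithm 2 maps $a$ to an integral vector $\bar a$ with $\lfloor a_i\rfloor\le\bar a_i\le\lceil a_i\rceil$ for all $i$, with $\sum_iU_i\bar a_i\ge\sum_iU_ia_i$, and with*

$$\mathsf E\sum_iC_i\bar a_i\le\sum_iC_ia_i+C_{\max}.$$

*If $U_i=C_i$ for all $i$, the last inequality holds for every outcome, without the expectation.*

*Proof.* Each iteration makes at least one more entry integral and keeps every entry between its original floor and ceiling. It preserves $\sum_iU_ia_i$ exactly and each entry in expectation. The last line raises at most one entry, by less than 1. □

**Theorem 2.** *Under (A2), Algorithm 1 always outputs an integral schedule, and*

$$\mathsf E\,\mathsf P(\bar{\mathbf u})\le r_2\sum_tf_t(\tilde u_t)\le r_2\,\mathsf P(\tilde{\mathbf u}).$$

*With the published weights, the same bound holds, without the expectation, for every run in which Lines 3 and 5 are always feasible.*

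*Proof.* **Step 1:** Feasibility

Suppose that $0\le y_i\le C_iz_i\le C_i$ for all $i$, and that $S=\sum_iy_i/R_i\ge\Lambda_t$. Then $x_{ij}=\lambda_{jt}y_i/(R_iS)$ completes $(y,z)$ to a point of $F_t$. Lemma 4 lets us apply this twice with $z=\bar z_t$.

For Line 3, take $y_i=C_i\bar z_{it}$, so that $S\ge\sum_iC_i\tilde z_{it}/R_i\ge\Lambda_t$. For Line 5, take $y_i=\bar y_{it}\le\lceil y^*_{it}\rceil\le C_i\bar z_{it}$, so that $S\ge\sum_iy^*_{it}/R_i\ge\Lambda_t$.

**Step 2:** Bounding the cost

Every schedule $\mathbf u$ satisfies $R_{\min}\sum_jx_{ijt}\le y_{it}\le C_iz_{it}$ and $(u_{kt}-u_{k,t-1})^+\le u_{kt}$. Consequently,

$$\mathsf P(\mathbf u)\le A\sum_{t,i}C_iz_{it}\qquad\text{and}\qquad C_{\max}\le\kappa R_{\min}\Lambda_t\le\kappa\sum_iC_iz_{it}\quad\text{for all }t.$$

Apply the first fact to $\bar{\mathbf u}$, then Lemma 4, then the second fact to $\tilde{\mathbf u}$:

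$$\mathsf E\,\mathsf P(\bar{\mathbf u})\le A\sum_t\Big(\sum_iC_i\tilde z_{it}+C_{\max}\Big)\le(1+\kappa)A\sum_{t,i}C_i\tilde z_{it}\le r_2\sum_{t,i}p^b_{it}\tilde z_{it}.$$

The last sum is at most $\sum_tf_t(\tilde u_t)$. With the published weights, the final assertion of Lemma 4 makes this computation valid for each completed run. □

This completes the proof of the Main Theorem. Two stronger bounds follow from the same inequalities.

**Corollary.** *(a) Under (A2), $\mathsf E\,\mathsf P(\bar{\mathbf u})\le r_2\mathsf P^{opt}$.*

*(b) Let $N=\sum_kN_k=\sum_i(C_i+1)/R_i$. Under (A1), Theorem 1 also holds with $1+(1+\varepsilon N)\ln(1+C_{\max}/\varepsilon)$ in place of $r_1$.*

*Proof.* Part (a) combines Theorem 2 with Lemma 1. For (b), Lemma 2 at $v=\tilde u_t$ and (4) give $\sum_k(\tilde u_{kt}+\varepsilon)g^+_{kt}\le(1+\varepsilon N)D_t$. Now sum the first inequality of (5), use $\sigma_k\le\ln(1+C_{\max}/\varepsilon)$, and add the operational cost. □

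For $\varepsilon=1/N$, the ratio in (b) is $1+2\ln(1+NC_{\max})$. In contrast, $r_1\ge1+N$ for every $\varepsilon$, since $\sigma_k(M_k+\varepsilon)\ge M_k\ge1$.

## V. Example Study

This section relates our statements to those of [1]. None of it is used in the proofs above. Each example has two cloudlets and one access point, so we omit the index $j$.

**The Dual Value.** The dual solution in [1] is built from multipliers that satisfy its conditions (7a)–(7i) at $\tilde u_t$. Suppose they exist. Conditions (7a)–(7c) express $L_t$ as a combination of the constraint rows, and (7d)–(7h) make every row with a nonzero multiplier tight. In the notation of [1], this gives

$$D_t=L_t(\tilde u_t)=\sum_j\lambda_{jt}\alpha_j+\sum_i(\Lambda_t-C_i/R_i)\mu_i,$$

which is the slot-$t$ term of the dual objective there. Our Theorem 1 therefore contains Theorem 1 of [1] as stated.

The multipliers need not exist, however, because they belong to a program in which covering inequalities replace (1e). Take $T=1$, $C_i=R_i=1$, and $\lambda=2$. The only feasible decision is $x=y=z=(1,1)$. The replacement inequalities are $z_1,z_2\ge1$, and they also admit $x=y=(2,0)$, $z=(2,1)$. This point has a smaller regularized cost when $d_2-d_1$ is large, so $\tilde u_1$ then fails the KKT conditions of the modified convex program. Our $\mathsf D$ is defined in all cases.

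**The Rounding Weights.** Take $T=1$, $C=(1,1)$, $R=(1,\frac13)$, $\lambda=2$, and all prices and switching costs equal to 1. Let

$$a=1+\frac{\ln(1+1/(2\varepsilon))}{\ln(1+1/\varepsilon)},\qquad d=(0,\tfrac43a).$$

At the point $x=(\frac12,\frac32)$, $y=z=(\frac12,\frac12)$, the derivative of $\widetilde{\mathsf P}_1$ is the linear function $\frac43ax_2+a\sum_i(y_i+z_i)$. On $F_1$ this function is at least $2a(x_1+x_2)\ge4a$, with equality at that point. The point is thus optimal, and strict convexity in $(y,z)$ forces $\tilde z=(\frac12,\frac12)$.

With probability $\frac12$, the published weights give $\bar z=(1,0)$, which can serve only one of the two requests. Hence Lemma 1 of [1] fails for unequal rates, and some correction to the rounding is necessary.

**Integral Workloads.** Take $C_i=R_i=c^s_i=1$, $d_i=p^b_{it}=c^b_i=0$, and a constant workload $\lambda\in(0,1)$. Let $q=\ln(1+\lambda/\varepsilon)/\ln(1+1/\varepsilon)$, and let the server prices be $(0,2q)$ in odd slots and $(2q,0)$ in even slots.

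By induction on $t$, the fractional algorithm sets $y_i=\lambda$ at the free cloudlet and $y_i=0$ at the other. Indeed, the derivative in $y_i$ at this decision is $q$ at the former and at least $q$ at the latter, and the objective is strictly convex in $y$. Thus $\mathsf P(\tilde{\mathbf u})=T\lambda$, while staying at the first cloudlet costs at most $(1+Tq)\lambda$. The ratio is at least $T/(1+Tq)$, which exceeds $r_1$ for small $\lambda$ and large $T$. So (A1) cannot be omitted from Theorem 1.

## VI. Related Work

Buchbinder, Chen, and Naor [2] developed the regularization method used here and obtained logarithmic ratios for covering and precedence constraints by a primal-dual analysis. The quantities $\phi_{kt}$ are the dual variables of that approach, also used in [1]. The first inequality in (5) and the separate treatment of the $\varepsilon$ term in the Corollary come from the same line of work. Zhang, Zheng, and Shroff [3] used duality to derive the analogue of Lemma 1 for data centers with a single granularity. Bregman potentials, which compare directly with an offline schedule, were used by Bubeck et al. [4] and Buchbinder et al. [5] for the $k$-server problem, and by Coester and Lee [6] for metrical task systems.

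Lemma 1 is a version of these known arguments. The difference lies in the switching cost, which [1], [2], and [4]–[6] control through Lagrange multipliers. We instead combine the perturbation in Lemma 2 with a decomposition into optimal vertices. We have not seen this combination used for the purpose before.

Pairwise rounding and its invariants go back to Ageev and Sviridenko [7] and Gandhi et al. [8]. The idea of charging every rounded cost to the active capacity $\sum_iC_iz_i$ is due to Jiao et al. [1]. Our Theorem 2 condenses their computation and extends it to weights that preserve feasibility.

## VII. Conclusion

We have proved the $r_1r_2$ guarantee for multiple granularity cloudlet control with its original constants and assumptions, correcting the rounding weights where processing rates differ. The fractional bound needs only first-order optimality, summation by parts, one feasible perturbation, and flow integrality. The overall guarantee needs even less: Lemma 1 and the rounding argument already give the ratio $r_2$.

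## References

[1] L. Jiao, L. Pu, L. Wang, X. Lin, and J. Li, "Multiple granularity online control of cloudlet networks for edge computing," in *IEEE SECON*, 2018.

[2] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *ACM-SIAM SODA*, 2014.

[3] M. Zhang, Z. Zheng, and N. B. Shroff, "An online algorithm for power-proportional data centers with switching cost," arXiv:1803.07649, 2018.

[4] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, and A. Madry, "$k$-server via multiscale entropic regularization," in *ACM STOC*, 2018.

[5] N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor, "$k$-servers with a smile: Online algorithms via projections," arXiv:1810.07508, 2018.

[6] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," arXiv:1906.04270, 2019.

[7] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization*, vol. 8, no. 3, pp. 307–328, 2004.

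[8] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *Journal of the ACM*, vol. 53, no. 3, pp. 324–360, 2006.

[9] A. J. Hoffman and J. B. Kruskal, "Integral boundary points of convex polyhedra," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, pp. 223–246.
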